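# The Optimal Linear Rate for Decentralized Composite Optimization with Compressed Communication

Claude

*Autonomous unpublished manuscript*

**Abstract:** A network of agents minimizes a sum of private smooth functions and a non-smooth convex term, and every transmitted vector passes through a three point compressor (3PC) with parameters $(A,B)$. Chang, Zhang, Yang and Cao gave a linear rate for this problem that deteriorates with the condition number and the size of the network. We show that the best possible asymptotic rate of the mean-square error, per communication round, is exactly
$$q=\frac{(1-A)B}{1-A+B}.$$
This number does not depend on the condition number, the graph or the regularizer. A pipelined secant method attains it globally for every 3PC. The method sends at most one compressed vector per directed link per round and a vanishing number of control bits per round. It needs neither Lipschitz Hessians nor a boundedness assumption on its curvature matrices. With Lipschitz Hessians, the condition number and the network enter the round complexity only through an explicit additive term. A matching lower bound holds for all algorithms on every connected graph.

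**Keywords:** decentralized composite optimization; three point compressor; secant method; optimal linear rate

## 1. Introduction

When data are spread over a network, the time needed to fit a regularized model is often determined by the links between the agents. Compression shortens each message at the price of an error. Error feedback (EF21) [2] controls this error by compressing the difference from a vector that the receiver already holds. Three point compressors [3] cover EF21 and lazy aggregation with a single inequality.

Several decentralized methods converge linearly under compression. They include LessBit [4] and the Newton-type methods CC-DQM [5] and CoNeT-GIANT [6]. For composite problems, Prox-LEAD [7] needs
$$O\big(\big[(1+C)(\kappa+\chi)+\sqrt C(1+C)\kappa\chi\big]\log(1/\varepsilon)\big)$$
rounds. Here $\kappa$ and $\chi$ are the condition numbers of the objective and the graph, and $C$ is the variance parameter of an unbiased compressor. Chang et al. [1] treat general 3PCs through CE-DADMM, an ADMM scheme with gradient, Newton or BFGS updates. Their Theorem 1 requires a condition coupling the compressor to the problem, and its rate is never better than $1-2/(7n\kappa)$ for $n$ agents (Remark 1). Acceleration can reduce such dependences to square roots; see [8] for the objective and [9] for compressed gossip. The square-root lower bounds [8,10] use a dimension that grows with the number of rounds, so they do not determine the rate on a fixed problem.

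Curvature information can remove the condition number. With a central server, FedNL [11], Newton-3PC [12] and the quantized Newton method of [13] have local rates that do not involve $\kappa$. The closest decentralized result is that of Liu et al. [14]. Their local rate is free of $\kappa$ but depends on the mixing matrix, their objective is smooth, and their iterates and gradients are sent uncompressed. For a single worker, Lin et al. [15] obtain the slower of the rate of gradient descent and the rate of the quantizer.

We ask whether the compressor alone can determine the rate on a general network. *The answer has three parts:*

- First, one algorithm converges at rate $q$ for every 3PC and every connected graph (Theorem 1). For EF21 with a $\delta$-contractive compressor the rate is $1-\delta$, the rate guaranteed for sending a single fixed vector across a single link. Only the sum of the local functions has to be strongly convex, and second derivatives have to exist only at the solution.
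- Second, with Lipschitz Hessians, root-mean-square accuracy $\varepsilon$ takes
$$\frac{\ln(R^2/\varepsilon^2)+\widetilde O(D^2\sqrt\kappa+Dd)}{\ln(1/q)}$$
rounds (Theorem 2). Here $R$ bounds the initial error, $d$ is the dimension, and $D$ is at most the diameter. The hidden logarithms involve $\varepsilon$ only through $\ln\ln(R/\varepsilon)$.
- Third, no algorithm can guarantee a better rate or a smaller leading term (Theorem 3).

To our knowledge, no earlier method for this problem has a rate independent of both the objective and the network. Our algorithm is different from CE-DADMM, and we do not claim that CE-DADMM attains this rate.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|Z\|_{\mathbb E}=(\mathbb E\|Z\|^2)^{1/2}$ for a random vector $Z$. The coordinate vectors are $e_1,\dots,e_d$, and $\operatorname{prox}_{g/n}(v)=\arg\min_x\{g(x)+\frac n2\|x-v\|^2\}$. From now on $C$ denotes an absolute constant whose value may change.

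## 2. Problem Setting

There are $n\ge2$ agents on a connected undirected graph. They solve
$$\min_{x\in\mathbb R^d}\ f(x)+g(x),\qquad f=\sum_{i=1}^n f_i. \tag{1}$$
Agent $i$ can evaluate $\nabla f_i$. As in [1], one agent $l$ can evaluate the proximal map of $g$. Each $\nabla f_i$ is $M_f$-Lipschitz, $f$ is $nm_f$-strongly convex, and $\kappa=M_f/m_f$. Dividing the objective by $M_f$, **we take $M_f=1$**. The solution is denoted by $x^\star$.

Fix a spanning tree rooted at $l$, of depth $D$. For a breadth-first tree, $D$ is at most the diameter. Agent $i$ has parent $p(i)$, set of children $\mathcal N_i^+$ and depth $D_i$. Its subtree $\mathcal T_i$ has $n_i$ agents, and $F_i=\sum_{j\in\mathcal T_i}f_j$. Problem (1) is equivalent to minimizing $\sum_i f_i(x_i)+g(x_l)$ subject to $x_i=x_{p(i)}$ for $i\ne l$. Up to sign, the optimal multiplier of the $i$-th constraint is $s_i^\star=\nabla F_i(x^\star)$. We also put $s_l^\star=\nabla f(x^\star)$.

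A *state* consists of vectors $x_i$ for all $i$ and $s_i$ for $i\ne l$. For $i\ne l$, both $i$ and $p(i)$ know $x_i$ and $s_i$. Define
$$\bar s_i=\nabla f_i(x_i)+\sum_{c\in\mathcal N_i^+}s_c,\qquad 
\operatorname{dist}=\max\Big\{\max_i\|x_i-x^\star\|,\ \max_{i\ne l}\frac{\|s_i-s_i^\star\|}{n}\Big\}.$$
Agent $i$ can compute its *residual* $r_i$, the largest of the following numbers:

- $\|x_c-x_i\|$ for $c\in\mathcal N_i^+$;
- $\|s_i-\bar s_i\|$, if $i\ne l$;
- $\|x_l-\operatorname{prox}_{g/n}(x_l-\bar s_l/n)\|$, if $i=l$.

Let $\operatorname{res}=\max_i r_i$. The agents know $n$, $\kappa$, $D$, their places in the tree, and an upper bound $R>0$ on $\operatorname{dist}$ for the zero state. Lemma 2 gives a computable choice of $R$.

## 3. Algorithm Formulation

We first specify the communication mechanism, then construct the algorithm and relate it to earlier methods.

### 3.1. Background: Three Point Compressors

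**Definition 1** (3PC [3]). *Let $0<A\le1$ and $B\ge0$. A 3PC with parameters $(A,B)$ is a family of random maps $\mathcal C_{h,y}$ such that*
$$\mathbb E\|\mathcal C_{h,y}(x)-x\|^2\le(1-A)\|h-y\|^2+B\|x-y\|^2\qquad\text{for all }h,y,x\in\mathbb R^d. \tag{2}$$

Communication takes place in synchronous rounds. In one round, each directed link may carry one compressed message. The sender chooses $x$, $y$ and a *reference* $h$ that the receiver can compute from its own past. Both ends then learn $\mathcal C_{h,y}(x)$. An idle link corresponds to $x=y=h$. Inequality (2) holds conditionally on all earlier rounds, and draws on different links in the same round may be arbitrarily dependent.

Event-triggered rules need flags, so an algorithm may also attach *control bits* to its links. Their total number in the first $t$ rounds is at most $c_t$, where $c_t=o(t)$ is an integer sequence fixed in advance. CE-DADMM belongs to this model, with $c_t=0$.

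If $\hat x_{i,t}$ is the estimate reported by agent $i$ after $t$ rounds, the *rate* of the algorithm is
$$\limsup_{t\to\infty}\Big(\max_i\mathbb E\|\hat x_{i,t}-x^\star\|^2\Big)^{1/t}.$$

Put
$$q=\frac{(1-A)B}{1-A+B},\qquad \bar y=\frac{(1-A)h+Bx}{1-A+B},\qquad \mathcal Q_h(x)=\mathcal C_{h,\bar y}(x).$$
If $A=1$ and $B=0$, put $q=0$ and $\bar y=x$. In every case $q\le1-A<1$.

**Lemma 1.** *The minimum over $y$ of the right side of (2) is $q\|h-x\|^2$, and*
$$\mathbb E\|\mathcal Q_h(x)-x\|^2\le q\|h-x\|^2. \tag{3}$$

**Proof.** The right side of (2) equals $q\|h-x\|^2+(1-A+B)\|y-\bar y\|^2$. □

Theorems 1 and 2 use only (3). For EF21 we have $\mathcal Q_h(x)=h+\mathcal C(x-h)$ with $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2$, so (3) holds with $q=1-\delta$.

### 3.2. The Pipelined Secant Method

A *transfer* of a vector $v$, from a reference $h$ and with tolerance $\tau$, performs $h\leftarrow\mathcal Q_h(v)$ once per round. It stops after the first round in which $\|h-v\|\le\tau$, and the sender marks that round with a control bit. The result is the final $h$.

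The algorithm maintains a state and a common number $\theta$ with $\operatorname{dist}\le\theta$. It runs in epochs. An epoch has positive integer parameters $(b,\ell)$ and four phases.

**Phase I (halving).** This phase consists of $b$ stages. In each stage put
$$K=\lceil16\sqrt\kappa\rceil,\qquad \tau=\frac{\theta}{nK(K+1)}.$$
A *sweep at $w$* sets $x_l=w$ and makes two passes. From the root downward, each parent transfers its new $x_{p(i)}$ to child $i$, and the result is the new $x_i$. From the leaves upward, each $i\ne l$ transfers its new $\bar s_i$ to its parent, and the result is the new $s_i$. Every transfer starts as soon as its input is available and has tolerance $\tau$. Its reference is the value that $x_i$, respectively $s_i$, had at the beginning of the stage.

The stage starts from $z_0=w_0=x_l$. For $k=1,\dots,K$, the network sweeps at $w_{k-1}$ and the root computes
$$z_k=\operatorname{prox}_{g/n}(w_{k-1}-\bar s_l/n),\qquad w_k=z_k+\tfrac{k-1}{k+2}(z_k-z_{k-1}). \tag{4}$$
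The stage ends with a sweep at $z_K$ and the update $\theta\leftarrow\theta/2$.

**Phase II (curvature).** Agent $i$ forms the secant matrix $Y_i$ with columns
$$Y_ie_j=\big(\nabla f_i(x_i+\theta e_j)-\nabla f_i(x_i)\big)/\theta .$$
Each $i\ne l$ transfers the columns of $Y_i+\sum_{c\in\mathcal N_i^+}P_c$ to its parent, from reference $0$ and with tolerance $2^{-b}$. The results form the matrix $P_i$. Agent $i$ starts column $j$ as soon as it has finished column $j-1$ and its children have finished column $j$. The root sets $P_l=Y_l+\sum_{c\in\mathcal N_l^+}P_c$. Define
$$H_i=\tfrac12(P_i+P_i^\top),\qquad J_i=H_i-\sum_{c\in\mathcal N_i^+}H_c,\qquad 
\phi_i(x)=\nabla f_i(\Pi_ix)-J_i\Pi_ix, \tag{5}$$
where $\Pi_i$ is the projection onto the ball of radius $\theta$ about the present $x_i$. These objects stay fixed for the rest of the epoch.

After each of Phases I and II, the root sends a flag down the tree. All agents enter the next phase $D$ rounds later.

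**Phase III (pipelined iteration).** Start from $x_{i,0}=x_i$ and, for $i\neq l$, from $v_{i,0}=s_i-H_ix_i$. Both ends of the edge $\{i,p(i)\}$ know these vectors. Let
$$\mathcal P_u(x)=\operatorname{prox}_{g/n}\big(x-(H_lx+u)/n\big),\qquad N=\lceil2\kappa b\rceil,$$
and let $\mathcal P_u^N$ be the $N$-fold composition. For $t=0,\dots,\ell-1$, perform the following updates in a single round:
$$\begin{aligned}
u_{i,t}&=\phi_i(x_{i,t})+\textstyle\sum_{c\in\mathcal N_i^+}v_{c,t}&&\text{(local computation)},\\
v_{i,t+1}&=\mathcal Q_{v_{i,t}}(u_{i,t})&&(i\ne l,\text{ link }i\to p(i)),\\
x_{i,t+1}&=\mathcal Q_{x_{i,t}}(x_{p(i),t})&&(i\ne l,\text{ link }p(i)\to i),\\
x_{l,t+1}&=\mathcal P_{u_{l,t}}^{N}(x_{l,t})&&\text{(local computation)}.
\end{aligned} \tag{6}$$

**Phase IV (test).** Form the candidate state $x_i=x_{i,\ell}$, $s_i=v_{i,\ell}+H_ix_{i,\ell}$. Agent $i$ finds the largest integer $j_i\in[1,\ell^2]$ with $3n\kappa r_i\le2^{-j_i}\theta$, and sets $j_i=0$ if there is none. Using control bits, the agents compute $j=\min_i j_i$ along the tree in $2D$ rounds. If $j\ge1$, they accept the candidate and set $\theta\leftarrow2^{-j}\theta$. Otherwise they keep the state produced by Phase I.

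> **Algorithm 1** Pipelined secant method (PSM)
>
> Start from the zero state and $\theta=R$. For $k=1,2,\dots$:
> 1. Each agent reports its current $x_i$ as its estimate until the epoch ends.
> 2. The network runs Phases I–IV with $(b,\ell)=(b_k,\ell_k)$.

### 3.3. Discussion

The gradient of subtree $\mathcal T_i$ is represented by the affine model $x\mapsto v_i+H_ix$, and Phase III transmits only the intercept $v_i$. Near $x^\star$ the intercept hardly depends on the point of evaluation. A compression error that travels down the tree therefore returns to the root multiplied by a small factor. This allows all tree links to work in every round without damping. The identity $H_i=\sum_{j\in\mathcal T_i}J_j$ is exact, so errors in the matrices do not move the fixed point.

Several ingredients are known. Transfers use the repeated compression of [8], here with a stopping rule. Recursion (4) is the inexact accelerated method analyzed in [16]. Vectors of the form $\nabla f_i(x)-\nabla^2f_i(x)x$ are exchanged in Newton–Raphson consensus [17], and quadratic models are passed along trees in [18]. Small-gain arguments for decentralized optimization appear in [19]. Our contribution is the fully compressed pipeline (6) and the proof that neither the hops nor the globalization cost anything in the rate.

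In Phase III each agent evaluates one gradient per round and stores $O(d^2)$ numbers of curvature information per matrix. The root also performs $N$ local proximal steps per round. We optimize communication and make no optimality claim about computation.

## 4. Convergence Analysis

We begin with the assumptions, then bound the errors on a single link, and finally treat the whole network.

**Assumption 1.** *Each $\nabla f_i$ is $1$-Lipschitz, $f$ is $(n/\kappa)$-strongly convex, and $g$ is proper, closed and convex. Each $\nabla f_i$ is differentiable at the single point $x^\star$.*

This is weaker than Assumption 1 of [1]; in particular, individual $f_i$ may be nonconvex. The matrices $J_i^\star=\nabla^2f_i(x^\star)$ are symmetric, with $\|J_i^\star\|\le1$ and $\sum_iJ_i^\star\succeq(n/\kappa)I$. The nondecreasing function
$$\omega(r)=\max_i\ \sup_{0<\|x-x^\star\|\le r}\frac{\|\nabla f_i(x)-\nabla f_i(x^\star)-J_i^\star(x-x^\star)\|}{\|x-x^\star\|}$$
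tends to zero as $r\to0$.

**Assumption 2.** *There is $L\ge0$ with $\omega(r)\le Lr$ for all $r>0$.*

Assumption 2 holds when the Hessians are $L$-Lipschitz. It is used only in Theorem 2.

**Lemma 2.** *Under Assumption 1, every state satisfies $\operatorname{dist}\le3n\kappa\operatorname{res}$ and $\operatorname{res}\le2n^2\operatorname{dist}$.*

**Proof.** See Appendix A. □

For the next three lemmas, fix $\rho\in(q,1)$ and put
$$G=\frac3{\sqrt\rho-\sqrt q},\qquad\text{so that}\quad G\sqrt\rho\ge3. \tag{7}$$

**Lemma 3.** *(a) Suppose a transfer starts with $\|h-v\|\le\gamma\tau$, where $\gamma\ge1$. Conditionally on the past, its duration $T$ satisfies $\mathbb E\rho^{-T}\le(G\gamma)^2$.*

*(b) Let $h_{t+1}=\mathcal Q_{h_t}(z_t)$, where $z_t$ is determined before the corresponding draw, and let $z^\star$ be a fixed vector. If $\|h_0-z^\star\|\le a$ and $\|z_t-z^\star\|_{\mathbb E}\le a\rho^{t/2}$ for $0\le t<m$, then $\|h_m-z^\star\|_{\mathbb E}\le Ga\rho^{m/2}$.*

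**Proof.** (a) Iterating (3) and applying Markov's inequality gives $\Pr(T>j)\le\gamma^2q^j$ for $j\ge0$. Hence
$$\mathbb E\rho^{-T}\le\sum_{j\ge0}\rho^{-j-1}\gamma^2q^j=\frac{\gamma^2}{\rho-q}\le(G\gamma)^2 .$$

(b) Put $\alpha=\sqrt q$, $\beta=\sqrt\rho$, $z_{-1}=h_0$ and $\xi_t=\|h_t-z_{t-1}\|_{\mathbb E}$. Then $\xi_0=0$. For $t<m$, inequality (3) gives
$$\xi_{t+1}\le\alpha\|h_t-z_t\|_{\mathbb E}\le\alpha(\xi_t+2a\beta^{t-1}).$$
Summing the geometric series yields $\xi_m\le2a\beta^{m-1}\alpha/(\beta-\alpha)$. Therefore
$$\|h_m-z^\star\|_{\mathbb E}\le\xi_m+a\beta^{m-1}\le a\beta^{m-1}\frac{\beta+\alpha}{\beta-\alpha}\le Ga\beta^m.\qquad\square$$

**Lemma 4.** *Under Assumption 1, the following hold in every epoch.*

*(a) Almost surely, $\operatorname{dist}\le\theta$ after every stage of Phase I and after Phase IV.*

*(b) Let $\theta$ have its value after Phase I, and put $\eta=\sqrt d\,\big(4\omega(2\theta)+2^{-b}\big)$. For all $i$ and all $x\in\mathbb R^d$,*
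$$\|J_i-J_i^\star\|\le\eta,\qquad \|\phi_i(x)-\phi_i(x^\star)\|\le\eta\|x-x^\star\|.$$

*(c) Let $S$ be the number of rounds in the epoch before Phase III starts. Conditionally on the earlier epochs,*
$$\mathbb E\rho^{-S}\le\exp\big(Cb(D\sqrt\kappa+d)\ln(Gn\kappa)\big).$$

**Proof.** See Appendix A. □

The next lemma shows that each hop affects the constant in the error bound but leaves the rate unchanged.

**Lemma 5.** *Suppose Assumption 1 holds and*
$$\eta\kappa G^{2D+1}\le1. \tag{8}$$
*Put $Z=3n\kappa G^{2D+1}\theta$. Conditionally on the history before Phase III, for all $0\le t\le\ell$,*
$$\|x_{i,t}-x^\star\|_{\mathbb E}\le Z\rho^{t/2},\qquad 
\|v_{i,t}+H_ix_{i,t}-s_i^\star\|_{\mathbb E}\le3nZ\rho^{t/2}.$$
*The first bound holds for all $i$, and the second for $i\ne l$.*

**Proof.** See Appendix B. □

We can now state the main results.

**Theorem 1.** *Suppose Assumption 1 holds, and run Algorithm 1 with $b_k=k$ and $\ell_k=k^2$. For every 3PC and every connected graph,*
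$$\limsup_{t\to\infty}\Big(\max_i\mathbb E\|\hat x_{i,t}-x^\star\|^2\Big)^{1/t}\le q=\frac{(1-A)B}{1-A+B}.$$
*The algorithm sends $O(t^{2/3})$ control bits in its first $t$ rounds, with a constant depending only on $n$, $d$ and $\kappa$.*

**Proof.** See Appendix C. □

The schedule in Theorem 1 does not require knowledge of $\omega$. When $q=0$, the convergence is superlinear.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Choose $\rho\in(q,1)$ and run a single epoch with $\ell=\infty$ and*
$$b=\Big\lceil\log_2\Big(\kappa G^{2D+1}\big(3n+\sqrt d\,(1+8LR)\big)\Big)\Big\rceil .$$
*Let each agent report $0$ before Phase III and its current iterate in (6) afterwards. Then, for all $i$ and $t$,*
$$\mathbb E\|\hat x_{i,t}-x^\star\|^2\le R^2e^{\Gamma}\rho^t,\qquad 
\Gamma=CD(D\sqrt\kappa+d)\ln^2\!\big(Gnd\kappa(1+LR)\big). \tag{9}$$
*In particular, let $q>0$, $0<\varepsilon\le R/e$, $\mathcal L=\ln(R^2/\varepsilon^2)$ and $\rho=q^{\mathcal L/(\mathcal L+1)}$. Then $\mathbb E\|\hat x_{i,t}-x^\star\|^2\le\varepsilon^2$ whenever*
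$$t\ge\frac{\mathcal L+CD(D\sqrt\kappa+d)\ln^2\Xi}{\ln(1/q)},\qquad 
\Xi=\frac{nd\kappa(1+LR)\mathcal L}{q(1-q)}. \tag{10}$$

**Proof.** See Appendix C. □

**Theorem 3.** *Let $(A,B)$ satisfy $q>0$. There is a 3PC with these parameters, using one independent coin per agent per round, with the following property. Take any connected graph, any $d$ and $R$, any possibly randomized algorithm in the model of Section 3.1, and any two agents $i\ne j$. Then for some $a\in[0,R]$, the instance*
$$f_j(x)=\tfrac12\|x-ae_1\|^2,\qquad f_k(x)=\tfrac12\|x\|^2\ \ (k\ne j),\qquad g=0$$
*satisfies, for every $t\ge1$,*
$$\mathbb E\|\hat x_{i,t}-x^\star\|^2\ge\frac{R^2q^t}{128\,n^2t^4N_t^2},\qquad 
N_t=2^{c_t}\binom{n^2t+c_t}{c_t}. \tag{11}$$
*Consequently, the rate of the algorithm on this instance is at least $q$.*

**Proof.** See Appendix D. □

Theorems 1 and 3 identify $q$ as the best rate that can be guaranteed for the class of compressors (2). They also locate the round complexity closely. With all parameters other than $\varepsilon$ fixed, the method of Theorem 2 uses $O(\ln\mathcal L)$ control bits and $(\mathcal L+O(\ln^2\mathcal L))/\ln(1/q)$ rounds. By (11), every method with that budget of control bits needs $(\mathcal L-O(\ln^2\mathcal L))/\ln(1/q)$ rounds in the worst case.

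CE-DADMM observes two further conventions: the parameter $y$ is the previous input of the compressor, and each agent makes one broadcast per round. The rate remains independent of the objective and the network under both.

**Corollary 1.** *Suppose Assumption 1 holds.*

*(a) Modify Algorithm 1 so that each transfer, and each sequence of messages in (6), starts with $y=h$ and then takes $y$ to be its previous input. Its rate is at most $1-A$.*

*(b) If each agent may broadcast only one compressed vector per round, Algorithm 1 can be run at rate at most $\sqrt q$, and the variant in (a) at rate at most $\sqrt{1-A}$.*

**Proof.** See Appendix C. □

**Remark 1** (comparison with [1]). In the notation of [1], the stated rate is $1/(1+\eta_t)$, where $\eta_t$ is the minimum in formula (23) there. Its second entry is positive only if $\mu_\theta<2m_f$. Its fifth entry is $\mu_\theta\sigma^+_{\min}/(7(m_f+M_f))$. Testing $\mathbf L_s+\mathbf S\mathbf S^\top$ on a consensus vector gives $\sigma^+_{\min}\le1/n$. Hence $\eta_t<2/(7n\kappa)$, even without compression. Theorem 1 removes this dependence, the condition on the compressor, and Assumptions 2 and 3 of [1].

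Theorem 3 also shows that formula (23) cannot hold as printed for every compressor. For gradient updates with $m_f=M_f=1$, $\zeta=2$ and a small fixed $\mu_\theta$, it stays bounded away from zero as $A\to0$ and $B\to\infty$, whereas $q\to1$. Our proofs do not use that formula.

**Remark 2** (moderate accuracy). The additive term in (10) grows with $d$, so there is no conflict with the high-dimensional lower bounds [8,10]. When this term dominates, one can stop during Phase I. Indeed, the bound for one stage in Appendix A, with $\sqrt\rho=(1+\sqrt q)/2$ and Jensen's inequality, shows that halving $\theta$ takes
$$O\Big(\frac{D\sqrt\kappa}{1-q}\ln\frac{n\kappa}{1-q}\Big)$$
expected rounds in any dimension.

## 5. Conclusions

The optimal asymptotic rate of decentralized composite optimization with an $(A,B)$ three point compressor is $(1-A)B/(1-A+B)$. Conditioning, network depth and dimension affect only lower-order terms. Optimality is in the worst case over compressors with the given parameters, and a particular compressor may allow a faster rate. The results are theoretical, and we report no experiments.

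Two questions remain open. One is the optimal size of the additive term in (10). The other is the exact rate with one broadcast per agent per round, which lies between $q$ and $\sqrt q$.

## Appendix A. Proofs of Lemmas 2 and 4

**Lemma A1.** *Suppose $\|x_i-x_{p(i)}\|\le\tau$ and $\|s_i-\bar s_i\|\le\tau$ for all $i\ne l$. Then $\|x_i-x_l\|\le n\tau$, and both $\bar s_i$ and (for $i\ne l$) $s_i$ lie within $n^2\tau$ of $\nabla F_i(x_l)$. Moreover, $\operatorname{dist}\le\|x_l-x^\star\|+n\tau$.*

**Proof.** Summing along a path gives $\|x_i-x_l\|\le D\tau$. Unrolling the definition of $\bar s_i$ gives
$$\bar s_i=\sum_{j\in\mathcal T_i}\nabla f_j(x_j)+\sum_{j\in\mathcal T_i\setminus\{i\}}(s_j-\bar s_j).$$
The expression for $s_i$ has the additional term $s_i-\bar s_i$. Both vectors are therefore within $n(D+1)\tau\le n^2\tau$ of $\nabla F_i(x_l)$. The last claim follows because $\nabla F_i$ is $n$-Lipschitz. □

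**Proof of Lemma 2.** The map $\Psi(x)=\operatorname{prox}_{g/n}(x-\nabla f(x)/n)$ fixes $x^\star$ and is $(1-1/\kappa)$-Lipschitz. Lemma A1 with $\tau=\operatorname{res}$ gives $\|x_l-\Psi(x_l)\|\le(1+n)\operatorname{res}$. Thus $\|x_l-x^\star\|\le\kappa(1+n)\operatorname{res}$, and $\operatorname{dist}\le3n\kappa\operatorname{res}$.

Conversely, $\|\bar s_i-s_i^\star\|\le(1+n(n-1))\operatorname{dist}\le n^2\operatorname{dist}$. The three kinds of residual are then at most $2$, $n+n^2$ and $2+n$ times $\operatorname{dist}$, respectively. Each factor is at most $2n^2$. □

**Proof of Lemma 4.** (a) We use Proposition 2 of [16] with exact proximal steps. It states the following. Let $f$ be convex with $n$-Lipschitz gradient, let $g$ be proper, closed and convex, and let $x^\star$ minimize $f+g$. If (4) is run with $\nabla f(w_{k-1})+\Delta_k$ in place of $\bar s_l$, for arbitrary errors $\Delta_k$, then for $k\ge1$,
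$$(f+g)(z_k)-(f+g)(x^\star)\le\frac{2n}{(k+1)^2}\Big(\|z_0-x^\star\|+\frac2n\sum_{j=1}^kj\|\Delta_j\|\Big)^2 .$$

Suppose a stage starts with $\operatorname{dist}\le\theta$. By Lemma A1, $\|\Delta_j\|\le n^2\tau$, so the expression in parentheses is at most $2\theta$. Strong convexity gives
$$\|z_k-x^\star\|\le\frac{4\sqrt\kappa\,\theta}{k+1},\qquad 1\le k\le K. \tag{A1}$$
After the last sweep, $\operatorname{dist}\le\theta/4+n\tau\le\theta/2$. Phase IV preserves $\operatorname{dist}\le\theta$ by Lemma 2. The claim follows by induction from the zero state.

(b) The points $x_i$ and $x_i+\theta e_j$ are within $\theta$ and $2\theta$ of $x^\star$. Hence each column of $Y_i-J_i^\star$ has norm at most $3\omega(2\theta)$. Each column of $P_i-\sum_cP_c-Y_i$ has norm at most $2^{-b}$. Symmetrization does not increase the spectral norm, so
$$\|J_i-J_i^\star\|\le\sqrt d\,\big(3\omega(2\theta)+2^{-b}\big).$$
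By (a), $\Pi_ix^\star=x^\star$ and $\|\Pi_ix-x^\star\|\le\min\{2\theta,\|x-x^\star\|\}$. Consequently
$$\|\phi_i(x)-\phi_i(x^\star)\|\le\big(\omega(2\theta)+\|J_i-J_i^\star\|\big)\|\Pi_ix-x^\star\|\le\eta\|x-x^\star\|.$$

(c) Call a list of transfers a *chain* if each can start only after the preceding one has ended. Consider a fixed chain of at most $m$ transfers, each satisfying the hypothesis of Lemma 3(a) with the same $\gamma$. Condition on their starting times, from last to first. This shows that the sum $T$ of their durations satisfies $\mathbb E\rho^{-T}\le(G\gamma)^{2m}$.

By (A1), every sweep is made at a point within $6\sqrt\kappa\,\theta$ of $x^\star$. By Lemma A1, every transfer in the sweep starts at distance at most $8n\sqrt\kappa\,\theta$ from its reference. Since
$$8n\sqrt\kappa\,\theta/\tau=8n^2\sqrt\kappa\,K(K+1)\le(50n\kappa)^2,$$
we may take $\gamma=(50n\kappa)^2$.

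The duration of a sweep is the largest total duration of a chain going from the root to a leaf and back. There are at most $n$ such chains, each with at most $2D$ transfers. We bound the maximum of $\rho^{-T}$ by the sum and condition successively on the $K+1$ sweeps. The duration $T$ of one stage then satisfies
$$\mathbb E\rho^{-T}\le\big[n(G\gamma)^{4D}\big]^{K+1}\le\exp\big(CD\sqrt\kappa\ln(Gn\kappa)\big).$$

In Phase II every input column has norm at most $2n$, so we may take $\gamma=2^{b+1}n$. The duration is the maximum over chains that start at a leaf with column $1$ and at each step move to the parent or to the next column. There are at most $n2^{D+d}$ such chains, each with at most $D+d$ transfers. Phase II therefore contributes a factor of at most
$$n2^{D+d}\big(2^{b+1}Gn\big)^{2(D+d)}.$$
The two flags contribute $\rho^{-2D}\le G^{4D}$. Multiplying these conditional bounds with those of the $b$ stages proves (c). □

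## Appendix B. Proof of Lemma 5

All expectations are conditional on the history before Phase III. Put
$$\beta=\sqrt\rho,\qquad U=3n\theta,\qquad X=\kappa G^{D+1}U,\qquad 
v_i^\star=\sum_{j\in\mathcal T_i}\phi_j(x^\star)=s_i^\star-H_ix^\star .$$
Then $Z=XG^D$. Condition (8) gives $\eta XG^D\le U$ and $\eta\le1/(2\kappa)$. Lemma 4(b) gives $\|H_i\|\le2n$.

We prove by induction on $t$ that
$$\|x_{i,t}-x^\star\|_{\mathbb E}\le XG^{D_i}\beta^t, \tag{B1}$$
$$\|v_{i,t}-v_i^\star\|_{\mathbb E}\le n_iUG^{D-D_i+1}\beta^t\qquad(i\ne l), \tag{B2}$$
$$\|u_{i,t}-v_i^\star\|_{\mathbb E}\le n_iUG^{D-D_i}\beta^t. \tag{B3}$$

At any time, (B1) and (B2) imply (B3). Indeed, the children of $i$ have depth $D_i+1$, and their subtrees have $n_i-1$ agents in total. Lemma 4(b) therefore gives
$$\|u_{i,t}-v_i^\star\|_{\mathbb E}\le\big(\eta XG^{D_i}+(n_i-1)UG^{D-D_i}\big)\beta^t\le n_iUG^{D-D_i}\beta^t .$$

At $t=0$ we have $\|x_{i,0}-x^\star\|\le\theta\le X$ and $\|v_{i,0}-v_i^\star\|\le n\theta+2n\theta=U$. This proves the base case.

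Suppose the three bounds hold up to time $t$, and let $i\ne l$. Apply Lemma 3(b) to the link $p(i)\to i$ with $a=XG^{D_i-1}$. This gives (B1) at time $t+1$. Applying it to the link $i\to p(i)$ with $a=n_iUG^{D-D_i}$ gives (B2) at time $t+1$.

It remains to treat the root. The eigenvalues of $H_l/n$ lie in $[1/\kappa-\eta,\,1+\eta]$, so $\|I-H_l/n\|\le1-1/(2\kappa)$. Also $\mathcal P_{v_l^\star}(x^\star)=x^\star$, because $H_lx^\star+v_l^\star=\nabla f(x^\star)$. Nonexpansiveness of the proximal map gives
$$\|\mathcal P_u(x)-x^\star\|\le\Big(1-\frac1{2\kappa}\Big)\|x-x^\star\|+\frac1n\|u-v_l^\star\|.$$
Iterate this $N$ times and use $(1-1/(2\kappa))^N\le e^{-b}\le\eta$. We obtain
$$\|x_{l,t+1}-x^\star\|_{\mathbb E}\le(\eta X+2\kappa UG^D)\beta^t\le3\kappa UG^D\beta^t\le X\beta^{t+1},$$
where the last step uses $G\beta\ge3$. This completes the induction.

The first assertion of the lemma follows from (B1). For the second, write
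$$v_{i,t}+H_ix_{i,t}-s_i^\star=(v_{i,t}-v_i^\star)+H_i(x_{i,t}-x^\star).$$
Since $D_i\ge1$, the two terms have norms $\|\cdot\|_{\mathbb E}$ at most $nZ\beta^t$ and $2nZ\beta^t$. □

## Appendix C. Proofs of Theorems 1 and 2 and Corollary 1

**Proof of Theorem 1.** Fix $\rho\in(q,1)$. The algorithm does not depend on this choice. The constants $C_1,C_2,\dots$ may depend on $\rho$, $q$ and the instance, but not on $k$ or $t$.

Let $T_k$ be the number of rounds before epoch $k$. Let $\theta_k$ be the value of $\theta$ at that time and $\mathcal F_k$ the history up to that time. Then $T_{k+1}-T_k=S_k+k^2+2D$, with $S_k$ as in Lemma 4(c). Hence
$$\mathbb E\big[\rho^{-(T_{k+1}-T_k)}\mid\mathcal F_k\big]\le e^{C_1k}\rho^{-k^2}. \tag{C1}$$

After Phase I of epoch $k$ we have $\theta\le2^{-k}R$. Thus $\eta\le\sqrt d\,(4\omega(2^{1-k}R)+2^{-k})$, which tends to zero. There is therefore a deterministic $k_0$ such that (8) holds in every epoch $k\ge k_0$.

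In Phase IV, either $j=\ell_k^2$ or $3n\kappa\operatorname{res}>2^{-j-1}\theta$. This includes the case $j=0$. By Lemma 2,
$$\theta_{k+1}\le\max\big\{12n^3\kappa\operatorname{dist},\ 2^{-k^4}\theta_k\big\},$$
where $\operatorname{res}$ and $\operatorname{dist}$ refer to the candidate state.

For $k\ge k_0$, Lemma 5 bounds the conditional mean of $\operatorname{dist}^2$ by $10nZ^2\rho^{k^2}$. Since $\sup_k4^{-k^4}\rho^{-k^2}<\infty$, it follows that
$$\mathbb E\big[\theta_{k+1}^2\mid\text{history before Phase III of epoch }k\big]\le C_2\,\rho^{k^2}\theta_k^2. \tag{C2}$$

Put $W_k=\theta_k^2\rho^{-T_k}$. The time $T_{k+1}$ is already determined when Phase III starts. Therefore (C1) and (C2) give $\mathbb EW_{k+1}\le e^{C_3k}\,\mathbb EW_k$ for $k\ge k_0$. For the finitely many $k<k_0$, the same inequality follows from (C1) and $\theta_{k+1}\le\theta_k$ after enlarging $C_3$. Hence $\mathbb EW_k\le R^2e^{C_3k^2}$. One more application of (C1) gives
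$$\mathbb E\big[\theta_k^2\rho^{-T_{k+1}}\big]\le R^2e^{C_4k^2}.$$

Since $T_k\ge(k-1)^3/3$, the epoch containing time $t$ has index at most $k_t=1+(3t)^{1/3}$. On the event $T_k\le t<T_{k+1}$, the reported error is at most $\theta_k$ and $\rho^{t-T_{k+1}}\ge1$. Thus, for $t\ge1$,
$$\mathbb E\|\hat x_{i,t}-x^\star\|^2\le\sum_{k\le k_t}\mathbb E\big[\theta_k^2\rho^{t-T_{k+1}}\big]\le R^2\rho^te^{C_5t^{2/3}}.$$
The rate is at most $\rho$ for every $\rho\in(q,1)$, and so it is at most $q$.

Finally, in epoch $k$ each tree link carries $O(k\sqrt\kappa+d)$ control bits. Summing over $k\le k_t$ gives the stated bound. □

**Proof of Theorem 2.** After Phase I we have $\theta=2^{-b}R$ and $\eta\le2^{-b}\sqrt d\,(1+8LR)$. The choice of $b$ gives both (8) and $Z\le R$.

On the event $S\le t$, Lemma 5 bounds the conditional mean-square error at time $t$ by $R^2\rho^{t-S}$. On the event $S>t$, the squared error is $\|x^\star\|^2\le R^2\le R^2\rho^{t-S}$. Hence
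$$\mathbb E\|\hat x_{i,t}-x^\star\|^2\le R^2\rho^t\,\mathbb E\rho^{-S}.$$
Now (9) follows from Lemma 4(c) and $b\le CD\ln(Gnd\kappa(1+LR))$.

For the stated $\rho$ we have $\mathcal L\ge2$ and
$$\sqrt\rho-\sqrt q=\sqrt q\,\Big(\exp\frac{\ln(1/q)}{2(\mathcal L+1)}-1\Big)\ge\frac{\sqrt q\,(1-q)}{2(\mathcal L+1)}.$$
Therefore $G\le9\mathcal L/(q(1-q))$ and $\Gamma\le CD(D\sqrt\kappa+d)\ln^2\Xi$. The bound (9) is at most $\varepsilon^2$ once $t\ge(\mathcal L+\Gamma)/\ln(1/\rho)$. This threshold is at most $(\mathcal L+1+2\Gamma)/\ln(1/q)$, which proves (10). □

**Proof of Corollary 1.** (a) The proof of Theorem 1 uses the compressor only through Lemma 3 and the inequality $G\sqrt\rho\ge3$. For $\rho\in(1-A,1)$, put $\sigma=\rho-(1-A)$ and redefine $G=3\sqrt{1+B}/\sigma$. Then $G\sqrt\rho\ge3$, and it suffices to check Lemma 3.

For a transfer, (2) gives $\Pr(T>j)\le B(1-A)^{j-1}\gamma^2$ for $j\ge1$. Hence
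$$\mathbb E\rho^{-T}\le\frac1\rho+\frac{B\gamma^2}{\rho\sigma}\le(G\gamma)^2 .$$
In the notation of the proof of Lemma 3(b), inequality (2) gives $\xi_{t+1}^2\le(1-A)\xi_t^2+4Ba^2\rho^{t-1}$. Thus $\xi_m^2\le4Ba^2\rho^{m-1}/\sigma$, and
$$\|h_m-z^\star\|_{\mathbb E}\le a\rho^{(m-1)/2}\big(1+2\sqrt{B/\sigma}\big)\le Ga\rho^{m/2}.$$

(b) The analysis does not require independence across links. All children of an agent start with the same vector $x_i=0$, so a single downward message can serve them all, and their vectors remain equal. Each agent then emits at most two compressed vectors per round, one upward and one downward. Spreading each round over two rounds replaces the rate by its square root. □

## Appendix D. Proof of Theorem 3

We use an erasure compressor. The principle that long runs of erasures limit mean-square performance is familiar from control over noisy channels [20].

In every round, each agent tosses an independent coin. With probability $q$, all its outgoing messages are $\mathcal C_{h,y}(x)=h$; otherwise they are $\mathcal C_{h,y}(x)=x$. The mean-square error is $q\|h-x\|^2$, so (2) holds by Lemma 1.

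The instances in the theorem satisfy Assumptions 1 and 2, with $x^\star=ae_1/n$. For the zero state they have $\operatorname{dist}\le R$.

Let $E_t$ be the event that the first $t$ coins of agent $j$ are all erasures. It has probability $q^t$, regardless of $a$. Fix all coins and all random choices of the algorithm, with $E_t$ occurring. Every compressed message from $j$ then equals a reference that its receiver can compute. By induction over the rounds, the histories of all other agents depend on $a$ only through the control bits sent by $j$.

There are at most $n^2t$ pairs consisting of a link and a round. At most $c_t$ bits can be placed among these pairs, and assigned values, in at most $N_t$ ways. As $a$ varies, $\hat x_{i,t}$ therefore takes at most $N_t$ values.

Put $\delta_t=R/(8nN_tt^2)$. Each of these values is within $\delta_t$ of $ae_1/n$ only for $a$ in an interval of length at most $2n\delta_t$. By Fubini's theorem,
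$$\int_0^R\Pr\big(\|\hat x_{i,t}-x^\star\|\le\delta_t\mid E_t\big)\,da\le2nN_t\delta_t=\frac R{4t^2}.$$
The set of $a$ for which the integrand exceeds $1/2$ has measure at most $R/(2t^2)$. These bounds sum over $t\ge1$ to $\pi^2R/12<R$. Hence some $a\in[0,R]$ lies in none of these sets. For this $a$ and every $t\ge1$,
$$\mathbb E\|\hat x_{i,t}-x^\star\|^2\ge\tfrac12q^t\delta_t^2,$$
which is (11).

Finally, $N_t=1$ if $c_t=0$, and otherwise $\ln N_t\le c_t\ln\big(2e(1+n^2t/c_t)\big)$. Since $c_t=o(t)$, we have $\ln N_t=o(t)$. Taking $t$-th roots in (11) shows that the rate is at least $q$. □
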